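# Posterior Variance and Learning Curves of Gaussian Processes for Arbitrary Kernels, Input Distributions and Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning speed of a Gaussian process is described by its posterior variance and by the average of this variance, the learning curve. Accurate predictions for both have been available from statistical physics for more than two decades. However, the known proofs either need assumptions on the eigenfunctions of the kernel or deteriorate as the noise decreases. This paper removes both restrictions. We prove that the self-consistent equation of Malzahn and Opper determines the predictive variance at a random test point, up to universal factors in the variance and the sample size. This holds for every kernel of finite trace, every input distribution and every noise level, including zero. For continuous kernels on compact sets and fixed noise, we obtain the exact asymptotic variance at every test point. Finally, for homogeneous models we prove that Sollich's upper approximation is a true bound on the learning curve, and we determine the worst learning curve compatible with a given spectrum up to constants and an exponentially small term.

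## 1 Introduction

Gaussian process (GP) regression returns a variance together with each prediction [1]. Safe control and Bayesian optimization build their error bounds from this variance [2], so its decay decides how much data these methods need. Lederer, Umlauft and Hirche [3] asked for a description of the decay that is valid for small as well as large data sets. They bounded the variance by counting the samples near the test point. Their bound proves convergence, but it can miss the true rate by a power of the sample size.

Much more precise predictions exist. Sollich [4, 5] derived two approximations of the learning curve from the kernel spectrum, and the simulated curves in [5] appear to lie between them. Malzahn and Opper [6] used the replica method to obtain an equation for the variance as a function of the test point. These derivations are heuristic. They are hardest to justify when the variance exceeds the noise level, because the empirical covariance then need not be close to its expectation.

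The main contribution of this paper is a two-sided comparison between the posterior variance and the solution of the Malzahn–Opper equation. It requires no smoothness, stationarity, density or eigenfunction condition, and its constants do not depend on the kernel, the dimension or the noise. The proof combines a deterministic leave-one-out inequality with a dimension-free matrix bound. As a by-product, random sampling matches any designed experiment at most test points, at the cost of a constant factor in the sample size. We also derive exact pointwise asymptotics, a bound for data collected in feedback, and rigorous forms of both of Sollich's approximations.

Section 2 reviews the setting and earlier work. Section 3 states the results, and Section 4 evaluates them on solvable examples. The proofs are in the appendix.

## 2 Related Work

### 2.1 Gaussian Process Regression

Let $\mathbb X$ be a standard Borel space, and let $k(x,x')=\phi(x)^T\phi(x')$ for a measurable map $\phi$ into a separable real Hilbert space. We use matrix notation for operators, $\preceq$ for the positive semidefinite order, and $(\cdot)_+$ for the positive part. The input distribution $\mu$ is a probability measure, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. Our only standing assumption is
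$$\int k(x,x)\,d\mu(x)<\infty .$$
The operator $\Sigma=\int\phi\phi^Td\mu$ then has summable positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. The corresponding orthonormal eigenfunctions of the kernel are denoted by $\psi_i$.

The GP is observed at $x^{(1)},\dots,x^{(N)}$ with independent Gaussian noise of variance $\sigma^2$. Unless stated otherwise, $\sigma>0$. The posterior variance is
$$v_N(x)=\phi(x)^TG_N\phi(x),\qquad G_N=\Big(I+\sigma^{-2}\sum_{i=1}^N\phi(x^{(i)})\phi(x^{(i)})^T\Big)^{-1},$$
and the predictive variance is $s_N=\sigma^2+v_N$. By *random sampling* we mean that the training inputs and a test point $X$ are independent with law $\mu$. The average learning curve is $e(N)=E[v_N(X)]$. The definition in [3] adds $\sigma^2$ to this quantity.

### 2.2 Posterior Variance and Average Learning Curve Approximations

Replacing the sum in $G_N$ by its expectation leads to
$$V_t(x)=\phi(x)^T(I+t\Sigma)^{-1}\phi(x),\qquad \mathcal E(t)=\int V_t\,d\mu=\sum_i\frac{\lambda_i}{1+t\lambda_i},$$
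with $t=N/\sigma^2$. Opper and Vivarelli [7] proved $e(N)\ge\mathcal E(N/\sigma^2)$. This bound vanishes as $\sigma\to0$. Sollich's lower and upper continuous approximations [4, 5] use smaller values of $t$:
$$e_{\rm LC}(n)=\mathcal E(t),\quad\text{where } t\,(\sigma^2+\mathcal E(t))=n,\tag{1}$$
$$e_{\rm UC}(n)=\mathcal E(t),\quad\text{where } \sigma^2t+\sum_i\log(1+t\lambda_i)=n.\tag{2}$$

The spectrum alone cannot determine the learning curve in general [5]. The approximation of Malzahn and Opper [6] retains the dependence on the input. In our notation it is
$$q_n(x)=\phi(x)^TQ_n\phi(x),\qquad Q_n=\Big(I+n\int\frac{\phi(z)\phi(z)^T}{\sigma^2+q_n(z)}\,d\mu(z)\Big)^{-1}.\tag{3}$$
Here $n>0$ is real. In (3), the remaining uncertainty at $z$ acts as additional observation noise at $z$.

### 2.3 Literature Review

The upper bounds of [3, 8] use only samples near the test point. For $k(x,x)\le\kappa$, Mourtada and Rosasco [9, Lemma 2] proved the general spectral bound
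$$e(N)\le(1+\kappa/\sigma^2)\,\mathcal E(N/\sigma^2).\tag{4}$$
The factor in (4) diverges for small noise and does not tend to one for large $N$. Exact asymptotics are known when the noise variance grows in proportion to $N$ [10]. Pointwise approximations of the posterior covariance are known for bounded eigenfunctions [11].

Equation (1) also appears in the deterministic equivalents for ridge regression of Cheng and Montanari [12] and Misiakiewicz and Saeed [13]. These results have vanishing relative error and allow fixed target functions. They require concentration properties of the features, which we do not assume.

In low-rank approximation, Har-Peled [14] and Bhaskara and Kumar [15] showed that a uniform sample approximates a constant fraction of arbitrary data. They measure the error against the aggregate error of the best subspace, whereas Corollary 3.2 compares errors point by point.

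Our proofs borrow three techniques. Exchangeability of training and test points is used as in [9]. Lieb's theorem is applied following Tropp [16]. The iteration of a monotone and concave expected update comes from the analysis of randomly pivoted Cholesky by Chen, Epperly, Tropp and Webber [17].

## 3 Posterior Variance of Gaussian Processes

Section 3.1 contains the main theorem, which is uniform in the noise level. Section 3.2 fixes the noise and treats every test point, also for data collected on-line. Section 3.3 turns to average learning curves.

### 3.1 Posterior Variance Bounds at a Random Test Point

We write
$$\bar s_n=\sigma^2+q_n,\qquad \rho_n=\int\frac{q_n}{\sigma^2+q_n}\,d\mu<1 .$$

**Lemma 3.1.** *Equation (3) has a unique nonnegative solution. It is non-increasing in $n$ and non-decreasing in $\sigma$, and $\operatorname{tr}(I-Q_n)=n\rho_n$.*

The next theorem shows that $s_N$ is rarely much below $\bar s_n$ when $n\gg N$, and rarely much above it when $n\ll N$.

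**Theorem 3.1.** *Consider any kernel, input distribution and noise level $\sigma>0$, and let $N\ge1$ and $n>0$.*

*(i) For every choice of training inputs,*
$$\int\Big(1-\frac{s_N}{\bar s_n}\Big)_+d\mu\;\le\;\frac1n\sum_{i=1}^N\frac{q_n(x^{(i)})}{\bar s_n(x^{(i)})}\;\le\;\frac Nn.\tag{5}$$

*(ii) Under random sampling,*
$$E\Big(1-\frac{\bar s_n(X)}{s_N(X)}\Big)_+\le\frac{2n\rho_n}{N+1}.\tag{6}$$
*Moreover, if $0<\epsilon<1$ and $r=\epsilon N/n\ge1$, then*
$$P\big((1-\epsilon)\,s_N(X)>\bar s_n(X)\big)\le15\,\rho_n\,re^{-r}.\tag{7}$$

Section 4.2 shows that the bound $N/n$ in (5) and the exponent in (7) are optimal. The factor $\rho_n$ keeps the theorem informative when the variance is far below the noise level, which we use in Section 3.3.

Since no constant depends on $\sigma$, the comparison extends to interpolation. For $\sigma=0$, we define $q_n$ as the monotone limit of the solutions of (3).

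**Corollary 3.1.** *Let $\sigma\ge0$ and $\epsilon,\delta\in(0,1)$. Under random sampling, with probability at least $1-2\delta$,*
$$(1-\epsilon)\,\bar s_{n_+}(X)\le s_N(X)\le\frac{\bar s_{n_-}(X)}{1-\epsilon},\qquad n_+=\frac N{\epsilon\delta},\quad n_-=\frac{\epsilon N}{2\log(12/\delta)} .$$

The same method limits what experimental design can gain over random sampling.

**Corollary 3.2.** *Let $\sigma\ge0$ and $0<\epsilon<1$. Let $v^*$ be the posterior variance after any $m$ fixed linear measurements of the GP, exact or with Gaussian noise. Under random sampling,*
$$P\big((1-\epsilon)\,s_N(X)>\sigma^2+v^*(X)\big)\le\frac{2m}{\epsilon(N+1)} .$$

For example, $40m$ random samples come within a factor two of the predictive variance of any given design of size $m$, with probability at least $0.9$. This holds for every GP.

### 3.2 Asymptotic Behavior and Conditions on the Training Data

For fixed noise and large $N$, the predictive variance approaches $\sigma^2$, and the relative size of $v_N$ becomes the quantity of interest. It can be determined at every test point. Let $\bar V_t=\|V_t\|_\infty$ and define
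$$t_0=0,\qquad t_{j+1}=t_j+\frac1{\sigma^2+\bar V_{t_j}},\qquad \delta_N=\frac1{N\sigma^2}\sum_{j=0}^{N-1}\bar V_{t_j}.$$

**Theorem 3.2.** *Consider a bounded kernel and random sampling. For every $x\in\mathbb X$ and $N\ge1$,*
$$V_{N/\sigma^2}(x)\le E[v_N(x)]\le V_{t_N}(x)\le(1+\delta_N)\,V_{N/\sigma^2}(x),\tag{8}$$
$$E\big|v_N(x)-V_{N/\sigma^2}(x)\big|\le\big(\delta_N+\sqrt{\delta_N}\big)\,V_{N/\sigma^2}(x).\tag{9}$$
*If $\mathbb X$ is a compact metric space and $k$ is continuous, then $\delta_N\to0$.*

Since $\delta_N\le\kappa/\sigma^2$, integrating (8) recovers (4). For continuous kernels on compact sets, it shows that the Opper–Vivarelli bound is asymptotically exact for every $\mu$. The relative error is uniform in $x$, so it covers boundary points and zeros of the density.

In a control loop, each input depends on earlier observations. It then suffices that the conditional distributions of the inputs cover $\mu$ in total. No mixing condition is needed, and no single step has to cover the input space.

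**Theorem 3.3.** *Consider a kernel with $k(x,x)\le\kappa$ and inputs adapted to a filtration $(\mathcal F_j)$. Let $\mu_j$ be the conditional law of $x^{(j)}$ given $\mathcal F_{j-1}$. For every $m>0$ and $x\in\mathbb X$,*
$$E\Big[v_N(x)\,\mathbf 1\Big\{\sum_{j=1}^N\mu_j\ge m\mu\Big\}\Big]\le V_{m/(\sigma^2+\kappa)}(x).$$

For integer $m$, (8) shows that the right side is at most $1+\kappa/\sigma^2$ times the expected variance after $m$ independent samples.

### 3.3 Application to Average Learning Curves

The exponential tail in (7) allows us to pass from typical values to averages.

**Theorem 3.4.** *Consider any model with $\int k(x,x)^2d\mu<\infty$. For all $n\ge N\ge1$,*
$$\|q_n\|_1-2\sqrt{N/n}\,\|q_n\|_2\;\le\;e(N)\;\le\;44\sup_{0<m\le N}e^{-N/(16m)}\|q_m\|_2.\tag{10}$$
*In particular, suppose that $\|q_m\|_2\le A\|q_m\|_1$ and $\|q_m\|_1\le A\|q_{2m}\|_1$ for all $m>0$. Then $e(N)$ and $\|q_N\|_1$ agree up to factors that depend only on $A$.*

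We call a model *homogeneous* if $\sum_{i:\lambda_i=\lambda}\psi_i^2$ is constant $\mu$-almost everywhere for each eigenvalue $\lambda>0$. Examples with uniform inputs are stationary kernels on tori, dot-product kernels on spheres and Boolean cubes, and invariant kernels on finite vertex-transitive graphs. In a homogeneous model, $V_t=\mathcal E(t)$ almost everywhere. Hence (3) reduces to (1), and $q_n=e_{\rm LC}(n)$ almost everywhere.

**Theorem 3.5.** *Let $N\ge1$ and $\sigma>0$.*

*(i) Every model satisfies $e(N)\ge(1-N/n)\,e_{\rm LC}(n)$ for all $n>0$.*

*(ii) Every homogeneous model satisfies*
$$\tfrac12\,e_{\rm LC}(2N)\le e(N)\le e_{\rm UC}(N),\tag{11}$$
$$e(N)\le44\sup_{0<n\le N}e^{-N/(16n)}\,e_{\rm LC}(n).\tag{12}$$

*(iii) For every summable spectrum there is a homogeneous model with this spectrum such that, for all $N$ and $\sigma$,*
$$e(N)\ge\tfrac12\sup_{n\ge8}e^{-12N/n}\,e_{\rm LC}(n).$$

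The upper bound in (11) holds without any additional constant. The lower approximation has to be modified, because $k\equiv1$ gives $e(N)=\mathcal E(N/\sigma^2)<e_{\rm LC}(N)$.

The values $n<8$ contribute at most $44\,e(0)e^{-N/128}$ to (12). Apart from this term and universal constants in the error and the sample size, part (iii) shows that (12) is the worst homogeneous learning curve for each individual spectrum.

**Remark 3.1.** Suppose only that $\bar V_t\le A\,\mathcal E(t)$ for all $t$ and some $A\ge1$, as holds when $\psi_i^2\le A$. Then $\|q_{An}\|_\infty\le A\,e_{\rm LC}(n)$, so (12) remains valid with constants that depend on $A$.

## 4 Analytical Evaluation

### 4.1 Posterior Variance Bounds

Lederer et al. [3] evaluate their bounds at $x=1$ for two densities $p$ on $[0.5,1.5]$. Theorem 3.2 gives the following asymptotic values of $v_N(1)$, both in expectation and in probability.

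| | $p(x)=1$ | $p(x)=4\lvert x-1\rvert$ |
|---|---|---|
| Order of the bounds in [3] | $N^{-1/2}$ | $N^{-1/3}$ |
| $k=e^{-\lvert x-x'\rvert}$ | $(\sigma^2/2N)^{1/2}$ | $\dfrac{\mathrm{Ai}(0)}{2\lvert\mathrm{Ai}'(0)\rvert}\,(\sigma^2/N)^{1/3}$ |
| $k=(1+xx')^3$ | $9\sigma^2/(4N)$ | $4\sigma^2/N$ |

For the cubic kernel, $tV_t(1)$ tends to $\sum_{j=0}^3P_j(1)^2$, where the $P_j$ are the orthonormal polynomials of $p$. This sum equals $1+\frac54$ and $1+3$, respectively.

For the exponential kernel, we use
$$\frac1{V_t(1)}=\min_{h(1)=1}\Big\{\tfrac12\int(h'^2+h^2)+\tfrac12h(0.5)^2+\tfrac12h(1.5)^2+t\int ph^2\Big\}.$$
After rescaling around $x=1$, only $\frac12\int h'^2+t\int ph^2$ contributes to leading order. On the whole line, its minimum is $|h'(1^+)|$, where $h$ is the decaying solution of $h''=2tph$. This solution is an exponential for the first density and a rescaled Airy function $\mathrm{Ai}$ for the second.

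### 4.2 Tightness and Average Learning Curves

Let $\mu$ be uniform on $L$ points, let $k(x,x')=\mathbf 1\{x=x'\}$, and let $\sigma\to0$. Then $q_n=(1-n/L)_+$. The variance $v_N(X)$ equals one with probability $(1-1/L)^N$ and zero otherwise. For $n$ just below $L$ and $N\ll L$, the left side of (5) is asymptotic to $N/n$. For $n$ just above $\epsilon L$, the probability in (7) tends to $e^{-r}$ as $L\to\infty$ with $r$ fixed.

The lower bound in Corollary 3.1 cannot hold at every test point. Let $e_0,\dots,e_L$ be orthonormal, and let $\phi(X)$ be uniform on the $2L$ vectors $e_i$ and $e_i+L^{-1/2}e_0$, $i\ge1$. Add a test point with $\phi(x_*)=e_0$. Since $\Sigma\preceq\frac3{2L}I$, iterating (3) from $k(x,x)$ gives $q_n\ge\frac12$ everywhere for $n\le L/3$. However, for $\sigma=0$ we have $v_N(x_*)=0$ once both vectors of some pair have been sampled. This happens with high probability when $N\gg\sqrt L$.

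Finally, consider a homogeneous model with $\lambda_i\asymp i^{-a}$, $a>1$. Then $\mathcal E(t)\asymp(1+t)^{1/a-1}$, and Theorem 3.5 gives
$$e(N)\asymp N^{1-a}+(\sigma^2/N)^{1-1/a}$$
uniformly over $N\ge1$ and $0<\sigma\le1$. These are the two regimes predicted in [5], together with the crossover between them. In contrast, the right side of (4) diverges as $\sigma\to0$.

## 5 Conclusion

Equation (3) describes the typical predictive variance of every GP of finite trace, with constants that depend on neither the model nor the noise. It also controls the learning curve, and in homogeneous models it leads to spectral bounds of optimal form. For fixed noise and continuous kernels on compact sets, the variance is determined asymptotically at every point. All results concern the posterior variance, which equals the mean squared error when the prior is correct. Misspecified priors are not covered.

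## A Posterior Variance Bounds at a Random Test Point

**Proof of Lemma 3.1.** For measurable $q\ge0$, let
$$\mathcal Tq=\phi^T\Big(I+n\int\frac{\phi\phi^T}{\sigma^2+q}\,d\mu\Big)^{-1}\phi .$$
This map preserves order, and $\mathcal Tq(x)\le k(x,x)$. Its iterates from $k(x,x)$ therefore decrease. The integrals converge in trace norm by dominated convergence, so the limit $q_n$ is a fixed point, and it is the largest one. It inherits monotonicity in $n$ and $\sigma$ from the iterates.

For any fixed point $q$ with operator $Q$, the identity $I-Q=Q(Q^{-1}-I)$ gives
$$\operatorname{tr}(I-Q)=n\int\frac q{\sigma^2+q}\,d\mu .$$
Since $q\le q_n$, we have $Q\preceq Q_n$, so the left side is at least $n\rho_n$. The right side is less than $n\rho_n$ unless $q=q_n$ almost everywhere. Hence $Q=Q_n$. ∎

Theorem 3.1 needs three auxiliary results. The first gives the lower bound.

**Lemma A.1.** *Let $w\ge0$ be bounded and measurable, $Q=(I+\int w\,\phi\phi^Td\mu)^{-1}$ and $q=\phi^TQ\phi$. For any training inputs,*
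$$\int w\,(q-v_N)_+\,d\mu\le\sum_{i=1}^N\frac{q(x^{(i)})}{\sigma^2+q(x^{(i)})}.$$

*Proof.* Put $z_i=Q^{1/2}\phi(x^{(i)})/\sigma$, $S=\sum_iz_iz_i^T$ and $F=S(I+S)^{-1}$. Since $Q\preceq I$,
$$G_N=Q^{1/2}(Q+S)^{-1}Q^{1/2}\succeq Q^{1/2}(I-F)Q^{1/2}.$$
Thus $(q-v_N)_+\le\phi^TQ^{1/2}FQ^{1/2}\phi$. Moreover, $\int w\,Q^{1/2}\phi\phi^TQ^{1/2}d\mu=I-Q\preceq I$. The integral in the lemma is therefore at most
$$\operatorname{tr}F=\sum_iz_i^T(I+S)^{-1}z_i\le\sum_iz_i^T(I+z_iz_i^T)^{-1}z_i=\sum_i\frac{\|z_i\|^2}{1+\|z_i\|^2}.$$
Finally, $\|z_i\|^2=q(x^{(i)})/\sigma^2$. ∎

The second result is a leave-one-out inequality for arbitrary points.

**Lemma A.2.** *Let $\phi_1,\dots,\phi_L$ be feature vectors, and let $d_i$ be the predictive variance at point $i$ given noisy observations at the other points. If $0\preceq R\preceq I$ and $c_i\ge\sigma^2+\phi_i^TR\phi_i$, then*
$$\sum_{i=1}^L(1-c_i/d_i)_+\le2\operatorname{tr}(I-R).$$

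*Proof.* Add $L$ orthonormal directions $e_i$ to the feature space. Put $a_i=(\phi_i,\sigma e_i)$ and $\tilde R=R\oplus I$. The $a_i$ are linearly independent, and $d_i$ is the squared distance of $a_i$ from the span of the others. Also, $\|\tilde Ra_i\|^2\le a_i^T\tilde Ra_i\le c_i$.

Let $J=\{i:c_i<d_i\}$, and let $(b_i)_{i\in J}$ be the basis dual to $(a_i)_{i\in J}$ within their span. Then $\|b_i\|^{-2}$ is the squared distance of $a_i$ from the span of $\{a_j:j\in J,\ j\ne i\}$, so $\|b_i\|^{-2}\ge d_i$. The orthogonal projection onto the span of $(a_i)_{i\in J}$ is $\Pi=\sum_{i\in J}a_ib_i^T$. Therefore
$$|J|-\operatorname{tr}(I-R)\le\operatorname{tr}(\tilde R\Pi)=\sum_{i\in J}b_i^T\tilde Ra_i\le\sum_{i\in J}\sqrt{c_i/d_i}.$$
The claim follows from $1-y\le2(1-\sqrt y)$. ∎

The third result bounds the part of a covariance that a random sample fails to cover. We use two classical facts about matrices.

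- **Lieb's theorem** [18]. For symmetric $H$, the map $A\mapsto\operatorname{tr}\exp(H+\log A)$ is concave on positive definite matrices.
- **Rotfel'd's inequality** [19, Ch. IV]. If $g:[0,\infty)\to[0,\infty)$ is concave with $g(0)=0$, then $\operatorname{tr}g(A+A')\le\operatorname{tr}g(A)+\operatorname{tr}g(A')$ for $A,A'\succeq0$.

**Lemma A.3.** *Let $u_1,\dots,u_M$ be i.i.d. vectors in a separable Hilbert space with $\|u_i\|<1$, and let $0<n\le M$. Put*
$$B=nE[u_1u_1^T],\qquad S=\sum_{i=1}^M\frac{u_iu_i^T}{1-\|u_i\|^2}.$$
*Then $E\operatorname{tr}(B-S-\theta I)_+\le e^{-\theta M/n}\operatorname{tr}B$ for all $\theta\ge0$.*

*Proof.* First let the dimension be finite. Put $\beta=M/n\ge1$, $Z_i=-\log(I-u_iu_i^T)\succeq0$ and $Y=\beta B-\sum_iZ_i$. The inequality $-\log(1-y)\le y/(1-y)$ gives $\sum_iZ_i\preceq S$. Hence $Y\succeq\beta(B-S)$.

Apply Lieb's theorem and Jensen's inequality to each $u_i$ in turn. Since $\log(I-B/n)\preceq-B/n$,
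$$E\operatorname{tr}e^Y\le\operatorname{tr}\exp\big(\beta B+M\log(I-B/n)\big)\le\operatorname{tr}I .$$
Equivalently, $E\operatorname{tr}(e^Y-I)_+\le E\operatorname{tr}(I-e^Y)_+$.

Next, $Y\succeq-\sum_iZ_i$. Monotonicity of eigenvalues and Rotfel'd's inequality with $g(y)=1-e^{-y}$ give
$$\operatorname{tr}(I-e^Y)_+\le\operatorname{tr}g\Big(\sum_iZ_i\Big)\le\sum_i\operatorname{tr}g(Z_i)=\sum_i\|u_i\|^2 .$$
Consequently, $E\operatorname{tr}(e^Y-I)_+\le\beta\operatorname{tr}B$.

For $y\ge y_0\ge0$ we have $e^y-1\ge e^y-e^{y_0}\ge e^{y_0}(y-y_0)$. With $y_0=\beta\theta$, this yields
$$\operatorname{tr}(B-S-\theta I)_+\le\beta^{-1}\operatorname{tr}(Y-\beta\theta I)_+\le\beta^{-1}e^{-\beta\theta}\operatorname{tr}(e^Y-I)_+ .$$
Taking expectations proves the finite-dimensional case.

In general, let $\Pi_D$ project onto the first $D$ vectors of an orthonormal basis, and form $B_D,S_D$ from the vectors $\Pi_Du_i$. Then $\Pi_D(B-S)\Pi_D\preceq B_D-S_D$ and $\operatorname{tr}B_D\le\operatorname{tr}B$. The functional $H\mapsto\operatorname{tr}(H-\theta I)_+$ is monotone and continuous in trace norm, and $\Pi_D(B-S)\Pi_D\to B-S$ in that norm. Fatou's lemma completes the proof. ∎

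**Proof of Theorem 3.1.** Part (i) is Lemma A.1 with $w=n/\bar s_n$.

For part (ii), we apply Lemma A.3 to the first $M$ samples and Lemma A.2 to the rest. Fix $0\le M\le N$ and $0\le\theta<1$. Write
$$Q=Q_n,\qquad B=I-Q,\qquad u_i=\frac{Q^{1/2}\phi(x^{(i)})}{\sqrt{\bar s_n(x^{(i)})}} .$$
Equation (3) gives $nE[u_iu_i^T]=B$ and $1-\|u_i\|^2=\sigma^2/\bar s_n(x^{(i)})$. With $S$ as in Lemma A.3,
$$A:=Q^{1/2}G_M^{-1}Q^{1/2}=I-B+S .$$

Condition on the first $M$ samples. The posterior is a GP whose covariance has the feature map $\tilde\phi=A^{-1/2}Q^{1/2}\phi$. Define $R=\min\{I,A/(1-\theta)\}$ by spectral calculus. Then
$$\tilde\phi^TR\tilde\phi\le\frac{q_n}{1-\theta},\qquad \operatorname{tr}(I-R)=\frac{\operatorname{tr}(B-S-\theta I)_+}{1-\theta}.$$

Apply Lemma A.2 to the features $\tilde\phi$ of the points $x^{(M+1)},\dots,x^{(N)},X$. Let $c_i$ be the value of $\bar s_n/(1-\theta)$ at the respective point. The leave-one-out predictive variance of the last point is $s_N(X)$. These $N-M+1$ points are exchangeable and independent of the first $M$, so all terms of the sum have the same expectation. Put $\Delta=1-\bar s_n(X)/s_N(X)$. Multiplying by $1-\theta$ gives
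$$E(\Delta-\theta)_+\le\frac{2\,E\operatorname{tr}(B-S-\theta I)_+}{N-M+1}.\tag{13}$$
Since $\operatorname{tr}B=n\rho_n$, the choice $M=0$, $\theta=0$ proves (6).

The event in (7) is $\{\Delta>\epsilon\}$. For $1\le r\le2$, Markov's inequality and (6) bound its probability by $2\rho_n/r\le15\rho_nre^{-r}$.

For $r>2$, choose $\theta=\epsilon(1-1/r)$ and $M=\lceil N(1-1/r)\rceil$. Then $n\le N/2\le M\le N$ and $N-M+1\ge N/r$. Also, $\theta M/n\ge r(1-1/r)^2\ge r-2$. Markov's inequality, (13) and Lemma A.3 give
$$P(\Delta>\epsilon)\le\frac r\epsilon\cdot\frac{2r}N\cdot n\rho_n\,e^{2-r}=2e^2\rho_n\,re^{-r}.$$
Since $2e^2<15$, this proves (7). ∎

**Proof of Corollary 3.1.** Let $\sigma>0$. By (5) and Markov's inequality, the lower bound fails with probability at most $N/(\epsilon n_+)=\delta$. By (7) with $r=2\log(12/\delta)$, the upper bound fails with probability at most $15re^{-r}\le12e^{-r/2}=\delta$.

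As $\sigma\downarrow0$, both $s_N$ and $\bar s_n$ converge pointwise to their noise-free values. The failure events are defined by strict inequalities, so Fatou's lemma gives the case $\sigma=0$. ∎

**Proof of Corollary 3.2.** We have $v^*=\phi^TR\phi$, where $0\preceq R\preceq I$ and $I-R$ has rank at most $m$. Apply Lemma A.2 to $x^{(1)},\dots,x^{(N)},X$. Exchangeability gives
$$E\Big(1-\frac{\sigma^2+v^*(X)}{s_N(X)}\Big)_+\le\frac{2m}{N+1}.$$
Markov's inequality proves the claim for $\sigma>0$. Fatou's lemma with $R$ fixed gives $\sigma=0$. ∎

## B Asymptotic Behavior and Conditions on the Training Data

For $0\preceq U\preceq I$, the expected effect of one observation drawn from a distribution $\nu$ is
$$\Psi_\nu(U)=U-UC_\nu(U)U,\qquad C_\nu(U)=\int\frac{\phi\phi^T}{\sigma^2+\phi^TU\phi}\,d\nu .$$
For invertible $U$, the Sherman–Morrison formula gives $\Psi_\nu(U)=\int(U^{-1}+\sigma^{-2}\phi\phi^T)^{-1}d\nu$.

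**Lemma B.1.** *The map $\Psi_\nu$ preserves order, and $E\Psi_\nu(U)\preceq\Psi_\nu(EU)$ for random $U$. For invertible $U$, we have $\Psi_\nu(U)\preceq(U^{-1}+C_\nu(U))^{-1}$.*

*Proof.* For every vector $h$,
$$h^T\Psi_\nu(U)h=\int\min_{a\in\mathbb R}\big\{(h-a\phi)^TU(h-a\phi)+\sigma^2a^2\big\}\,d\nu .$$
The expression in braces is affine and non-decreasing in $U$, which proves the first two claims. The third follows from $I-H\preceq(I+H)^{-1}$ with $H=U^{1/2}C_\nu(U)U^{1/2}$. ∎

Under random sampling, induction now gives
$$EG_j\preceq U_j,\qquad\text{where } U_0=I,\quad U_{j+1}=\Psi_\mu(U_j).\tag{14}$$

**Proof of Theorem 3.2.** Lemma B.1 and induction show that $U_j\preceq(I+t_j\Sigma)^{-1}$. Hence $Ev_N(x)\le V_{t_N}(x)$. Put $t=N/\sigma^2$. The inequality between harmonic and arithmetic means gives $t_N\ge t/(1+\delta_N)$, so $V_{t_N}\le(1+\delta_N)V_t$.

Let $b=(I+t\Sigma)^{-1}\phi(x)$ and $h(z)=b^T\phi(z)$. Completing the square gives
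$$v_N(x)\ge Z:=2b^T\phi(x)-\|b\|^2-\sigma^{-2}\sum_ih(x^{(i)})^2,$$
and $EZ=V_t(x)$. This proves (8).

Furthermore, $h^2\le\bar V_tV_t(x)$ almost everywhere, and $t\int h^2d\mu\le V_t(x)$. Since $t_j\le t$ for $j<N$,
$$\operatorname{Var}Z\le N\sigma^{-4}\int h^4d\mu\le\sigma^{-2}\bar V_t\,V_t(x)^2\le\delta_NV_t(x)^2 .$$
Now (9) follows from $|v_N(x)-V_t(x)|\le(v_N(x)-Z)+|Z-EZ|$.

Finally, let $k$ be continuous and $\mathbb X$ compact. As $t\to\infty$, the continuous functions $V_t$ decrease to $\|\Pi\phi\|^2$, where $\Pi$ projects onto $\ker\Sigma$. This limit is continuous and has integral zero, so it vanishes on the support of $\mu$. Dini's theorem gives $\bar V_t\to0$. Since $t_j\ge j/(\sigma^2+\bar V_0)\to\infty$, we obtain $\delta_N\to0$. ∎

**Proof of Theorem 3.3.** Let $\nu_j=(m\mu-\sum_{i\le j}\mu_i)_+$ be the part of $m\mu$ not yet covered. For $j\ge1$, it is $\mathcal F_{j-1}$-measurable and satisfies $\nu_j+\mu_j\ge\nu_{j-1}$. Define
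$$D(\nu)=\frac1{\sigma^2+\kappa}\int\phi\phi^Td\nu,\qquad W_j=\big(G_j^{-1}+D(\nu_j)\big)^{-1}.$$
The operator $U=(G_{j-1}^{-1}+D(\nu_j))^{-1}\preceq I$ is $\mathcal F_{j-1}$-measurable, and $C_{\mu_j}(U)\succeq D(\mu_j)$. Lemma B.1 therefore gives
$$E[W_j\mid\mathcal F_{j-1}]=\Psi_{\mu_j}(U)\preceq\big(G_{j-1}^{-1}+D(\nu_j+\mu_j)\big)^{-1}\preceq W_{j-1}.$$
Thus $EW_N\preceq W_0=(I+m\Sigma/(\sigma^2+\kappa))^{-1}$. On the event in the theorem, $\nu_N=0$ and $W_N=G_N$. Since $W_N\succeq0$ everywhere, the claim follows. ∎

## C Application to Average Learning Curves

**Proof of Theorem 3.4.** We repeatedly use $\sigma^2\rho_n\le\|q_n\|_1\le\|q_n\|_2$.

For the lower bound, let $Z=(1-s_N(X)/\bar s_n(X))_+\le1$. Then $v_N(X)\ge q_n(X)-\bar s_n(X)Z$, and (5) gives $EZ\le\rho_nN/n$. By the Cauchy–Schwarz inequality,
$$E[\bar s_n(X)Z]\le\sigma^2\rho_nN/n+\|q_n\|_2\sqrt{N/n}\le2\sqrt{N/n}\,\|q_n\|_2 .$$

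For the upper bound, let $\Omega$ be the supremum in (10). For $j\ge1$, put
$$n_j=2^{-j}N,\qquad r_j=2^{j-1},\qquad \pi_j=15r_je^{-r_j},\qquad \mathbb A_j=\{s_N(X)>2\bar s_{n_j}(X)\}.$$
The events $\mathbb A_j$ decrease, and (7) with $\epsilon=\frac12$ gives $P(\mathbb A_j)\le\rho_{n_j}\pi_j\to0$.

Let $\Delta=(1-\bar s_{n_1}(X)/s_N(X))_+$. Outside $\mathbb A_1$ we have $\Delta\le\frac12$, and thus, at the point $X$,
$$v_N\le q_{n_1}+s_N\Delta\le2q_{n_1}+2\sigma^2\Delta .$$
By (6), $E\Delta\le\rho_{n_1}$. The complement of $\mathbb A_1$ therefore contributes at most $4\|q_{n_1}\|_1\le4e^{1/8}\Omega<5\Omega$ to $e(N)$.

On $\mathbb A_j\setminus\mathbb A_{j+1}$ we have $v_N\le\sigma^2+2q_{n_{j+1}}$. This set contributes at most
$$\sigma^2\rho_{n_j}\pi_j+2\|q_{n_{j+1}}\|_2\sqrt{\pi_j}\le\big(\pi_j+2\sqrt{\pi_j}\big)e^{r_j/4}\,\Omega .$$
These coefficients sum to
$$\sum_{r=1,2,4,\dots}\big(15re^{-3r/4}+2\sqrt{15r}\,e^{-r/4}\big)<39,$$
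which proves (10).

For the last claim, the second assumption and monotonicity give $\|q_m\|_1\le A(n/m)^{\log_2A}\|q_n\|_1$ for $m\le n$. Insert this in both sides of (10), with $n=16A^2N$ on the left. ∎

**Proof of Theorem 3.5.** *(i)* Apply Lemma A.1 with the constant weight $w=t$ from (1), so that $q=V_t$. Taking expectations and using Jensen's inequality,
$$\mathcal E(t)-e(N)\le\frac Nt\cdot\frac{\mathcal E(t)}{\sigma^2+\mathcal E(t)}=\frac Nn\,\mathcal E(t).$$

*(ii)* The lower bound follows from (i), and (12) follows from (10). It remains to prove $e(N)\le e_{\rm UC}(N)$.

If $U_j$ in (14) is a function of $\Sigma$, homogeneity makes $\phi^TU_j\phi$ almost everywhere equal to $\operatorname{tr}(\Sigma U_j)$. Then $U_{j+1}$ is also a function of $\Sigma$. The eigenvalues of $\Sigma U_j$ therefore satisfy
$$g_{i,0}=\lambda_i,\qquad g_{i,j+1}=g_{i,j}\Big(1-\frac{g_{i,j}}{T_j}\Big),\qquad T_j=\sigma^2+\sum_ig_{i,j},$$
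and $e(N)\le\sum_ig_{i,N}$. They remain non-increasing in $i$, because for $i\ne l$
$$g_{i,j+1}-g_{l,j+1}=(g_{i,j}-g_{l,j})\Big(1-\frac{g_{i,j}+g_{l,j}}{T_j}\Big).$$
Taking reciprocals in the recursion gives
$$g_{i,N}=\frac{\lambda_i}{1+\tau_i\lambda_i},\qquad \tau_i=\sum_{j<N}\frac1{T_j-g_{i,j}} .$$
The $\tau_i$ are non-increasing in $i$. They lie between $\tau=\sum_{j<N}1/T_j$ and $N/\sigma^2$. Moreover,
$$\sum_i\log(1+\tau_i\lambda_i)=-\sum_{j<N}\sum_i\log\Big(1-\frac{g_{i,j}}{T_j}\Big)\ge\sum_{j<N}\Big(1-\frac{\sigma^2}{T_j}\Big)=N-\sigma^2\tau.\tag{15}$$

Let $t$ solve (2) with $n=N$, and put $a_i=\lambda_i/(1+t\lambda_i)$. If $\tau\ge t$, then $g_{i,N}\le a_i$ for all $i$, and we are done.

Otherwise, let $\ell_i=\log(a_i/g_{i,N})$, which is absolutely summable. By (2) and (15), $\sum_i\ell_i\ge\sigma^2(t-\tau)>0$. We have $\ell_i\ge0$ exactly when $\tau_i\ge t$, so these indices form a nonempty initial segment. Let $c\ge0$ be the infimum of $g_{i,N}$ over this segment. Then $g_{i,N}\ell_i\ge c\ell_i$ for all $i$, and
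$$e_{\rm UC}(N)-e(N)\ge\sum_ig_{i,N}(e^{\ell_i}-1)\ge\sum_ig_{i,N}\ell_i\ge c\sum_i\ell_i\ge0 .$$

*(iii)* Extend a finite spectrum by zeros. Let $\mu$ be uniform on $\{\pm1\}^{\mathbb N}$. For the binary expansion $i-1=\sum_{l\ge1}b_l2^{l-1}$, let $\psi_i(x)=\prod_lx_l^{b_l}$. The kernel $\sum_i\lambda_i\psi_i(x)\psi_i(x')$ has the given spectrum and is homogeneous.

Fix $n\ge8$, let $t$ solve (1), and put $\eta=e_{\rm LC}(n)$. If $\eta<\sigma^2$, then $N/\sigma^2\le2Nt/n$. By (8),
$$e(N)\ge\mathcal E(N/\sigma^2)\ge\frac{\eta}{\max\{1,2N/n\}}\ge e^{-2N/n}\eta .$$

Now let $\eta\ge\sigma^2$. Choose $m=2^j$ with $n/8<m\le n/4$, so that $m\ge2$. We have $\eta\le m/t+\sum_{i>m}\lambda_i$ and $m/t=(m/n)(\sigma^2+\eta)\le\eta/2$. Hence $\sum_{i>m}\lambda_i\ge\eta/2$.

The first $j$ coordinates divide the input space into $m$ cells. Grouping the eigenfunctions in blocks of length $m$ writes the GP as
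$$f=\sum_{b\ge1}f_b\,\psi_{(b-1)m+1},$$
where the $f_b$ are independent and constant on cells. The covariance matrix of the $m$ values of $f_b$ has eigenvalues $m\lambda_{(b-1)m+1},\dots,m\lambda_{bm}$. One value, conditioned on all the others, therefore has variance at least $m\lambda_{bm}$.

Suppose that the cell of $X$ contains no training input. Then the data are less informative than the values of all $f_b$ on the other cells, and
$$v_N(X)\ge\sum_bm\lambda_{bm}\ge\sum_{i>m}\lambda_i\ge\eta/2 .$$
This event has probability $(1-1/m)^N\ge4^{-N/m}\ge e^{-12N/n}$. ∎

**Proof of Remark 3.1.** Let $t$ solve (1). Almost everywhere,
$$\frac{An}{\sigma^2+V_t}\ge\frac{An}{\sigma^2+A\,\mathcal E(t)}\ge t .$$
Thus $\mathcal TV_t\le V_t$ for the map $\mathcal T$ in the proof of Lemma 3.1 with parameter $An$. Its iterates from $V_t$ decrease to the unique fixed point. Hence $q_{An}\le V_t\le A\,e_{\rm LC}(n)$ almost everywhere. ∎
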